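# First Order Conditions Imply Global Optimality in Parabolic Tracking Problems with Polynomial Nonlinearity, Wide Control Bounds and Small Tikhonov Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** A bounded target is to be tracked by a heat equation whose reaction term is a polynomial of odd degree $k\ge3$ with positive leading coefficient. The domain satisfies a uniform exterior ball condition, and the control acts in the whole space-time cylinder, subject to $|u|\le M$. Let $A\ge1$ bound the initial state and the target. We prove that the problem has exactly one stationary control if $M\ge C_*A^k$ and the Tikhonov parameter satisfies $0\le\nu\le(A/M)^2$. This control satisfies the second order sufficient conditions on the whole control space. Although the objective functional is not convex for large $M$, it obeys a quadratic growth condition in the state and a gradient dominance inequality on the entire admissible set. The constants are independent of $\nu$, the time horizon and the size of the domain, and the exponent $k$ is optimal. For cubic reaction terms and horizons $T\ge1$, a terminal observation with a regular target is admitted under a larger lower bound on $M$.

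**Keywords** Optimal control, semilinear parabolic equation, global optimality, second order optimality conditions, gradient dominance, Tikhonov regularization

**Mathematics Subject Classification** 49K20, 49K40, 35K58

## 1 Introduction

The subject of this paper is the optimal control problem

$$\text{Minimize }\ J_\nu(u)=\frac12\int_Q(y_u-y_Q)^2\,dxdt+\frac\gamma2\int_\Omega(y_u(T)-y_T)^2\,dx+\frac\nu2\int_Qu^2\,dxdt, \tag{1.1}$$

where the state $y_u$ solves

$$\partial_ty-\Delta y+R(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega, \tag{1.2}$$

and the control belongs to

$$\mathcal U_{\rm ad}=\{u\in L^\infty(Q):|u|\le M\text{ a.e. in }Q\}. \tag{1.3}$$

We call this problem $(P_\nu)$. As usual, $Q=\Omega\times(0,T)$, $\Gamma=\partial\Omega$, $\Sigma=\Gamma\times(0,T)$ and $\nu,\gamma\ge0$. Our assumptions are the following.

- **(A1)** $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded Lipschitz domain, and every point of $\Gamma$ is touched by an exterior ball of radius $r_0$.
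- **(A2)** $R$ is a polynomial of odd degree $k\ge3$ with leading coefficient $a_k>0$.
- **(A3)** $\|y_0\|_{L^\infty(\Omega)}\le A$ and $\|y_Q\|_{L^\infty(Q)}\le A$ for some $A\ge1$.
- **(A4)** Either $\gamma=0$, or else $k=3$, $T\ge1$ and $y_T\in H_0^1(\Omega)$ with $|y_T|\le A$ and $|\Delta y_T|\le A$.

Assumption (A1) holds for $C^{1,1}$ domains, and with $r_0=1$ for all bounded convex domains. The function $R$ need not be monotone, so the Schlögl model is included.

Casas and Tröltzsch [8] studied this problem after observing that computations for a related reaction-diffusion system [7] remained stable for very small $\nu$. They proved stability of a local solution as $\nu\searrow0$, provided that $J_0''$ is coercive, in the norm of the linearized state, on an extended critical cone. Casas and Mateos [6] reduced the cone, and Casas and Jork [5] treated infinite horizons. For elliptic equations, rates for the controls were obtained under additional structural assumptions in [10, 16], and quantitative second order conditions are given in [11].

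These stability results rest on a condition at the unknown solution, and they describe a neighborhood of that solution. They do not tell whether a descent method reaches this neighborhood or stops at another stationary point. Some restriction is unavoidable, since nonlinear tracking problems can have several global solutions [9, 14]. The closest global result known to us is that of Ahmad Ali, Deckelnick and Hinze [2]. For elliptic problems with $\nu>0$, they show that a stationary point is globally optimal if its adjoint state lies below a threshold, which shrinks to zero with $\nu$.

We show that no second order assumption is needed when

$$M\ge C_*A^k(1+\gamma A^2)^{N+1},\qquad 0\le\nu\le(A/M)^2, \tag{1.4}$$

where $C_*$ depends only on $N$, $R$ and $r_0$. In this case $(P_\nu)$ has only one stationary control $\bar u$, with state $\bar y$, and the second order conditions of [8] hold at $\bar u$. Moreover,

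$$\frac14\|y_u-\bar y\|_{L^2(Q)}^2\le J_\nu(u)-J_\nu(\bar u)\le K\,\mathcal G_\nu(u)\qquad\forall u\in\mathcal U_{\rm ad}. \tag{1.5}$$

Here $K$ depends only on $N$ and $k$, and $\mathcal G_\nu(u)$ is the residual in Pontryagin's principle, which is computable from one state and one adjoint equation. The second inequality is a gradient dominance condition of the kind introduced by Polyak [15]; see [4] for constrained versions.

The data may be large and discontinuous, and the linearized dynamics may be unstable over an arbitrarily long horizon. Widening the bounds does not make the problem convex, because admissible states then reach values at which $R(y)$ is as large as the control; see Proposition 2.

The proof shows that the residual is large wherever the state or the adjoint state is large. It combines a local energy method, as used by Bernis [3] for higher order equations, with Kato's inequality [12] and a Calderón–Zygmund stopping time argument, cf. [1]. A terminal observation requires a pair of time-dependent multipliers, which we construct for $k=3$. We do not compute $C_*$ and $K$. Nor do we treat controls on a subdomain, systems of equations, or terminal observations for $k\ge5$.

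## 2 The State Equation and the Control Problem

We write $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$ and
$$W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)).$$
Norms without subscript are those of $L^2(Q)$ or $L^2(\Omega)$. By (A2), $R'\ge-\lambda$ for some $\lambda\ge0$.

We use the following facts from [8, Section 2 and Lemma 3]. Each $u\in L^\infty(Q)$ has a unique state $y_u$ and a unique adjoint state $\varphi_u$ in $W(0,T)\cap L^\infty(Q)$, where

$$L^*\varphi_u+R'(y_u)\varphi_u=y_u-y_Q,\qquad\varphi_u(T)=\gamma(y_u(T)-y_T). \tag{2.1}$$

For fixed data, both are bounded in $L^\infty(Q)$ uniformly on $\mathcal U_{\rm ad}$. Problem $(P_\nu)$ has a solution, and $J_\nu$ is of class $C^2$ with

$$J_\nu'(u)v=\int_Q(\varphi_u+\nu u)v,\qquad J_\nu''(u)v^2=\int_Q(1-R''(y_u)\varphi_u)\eta_v^2+\gamma\|\eta_v(T)\|^2+\nu\|v\|^2. \tag{2.2}$$

Here $\eta_v\in W(0,T)$ solves $L\eta_v+R'(y_u)\eta_v=v$, $\eta_v(0)=0$. Both formulas extend to $v\in L^2(Q)$.

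We also need three standard local estimates. For $X=(x,t)$, let $Q_s(X)=B_s(x)\times(t-s^2,t+s^2)$. These cylinders are the balls of the parabolic metric. Functions on $Q$ are extended by zero.

**Lemma 1** *The following statements hold with constants depending only on $N$. Statements (i) and (ii) also hold with time reversed.*

*(i) Let $w\in W(0,T)$, $Lw=f\in L^2(Q)$, $m\ge0$ and $w_m=(|w|-m)_+$. If $\psi\ge0$ is smooth in $x\in\mathbb R^N$ and Lipschitz in $t$, then*
$$\Big[\int_\Omega w_m\psi\,dx\Big]_0^T+\int_Qw_mL^*\psi\le\int_{\{|w|>m\}}f\operatorname{sgn}(w)\,\psi .$$
*In particular, $w_m$ is a subsolution across $\Sigma$.*

*(ii) Let $w\ge0$ be a bounded weak solution of $Lw\le s^{-2}w+f_0$ in $D=B_s(x)\times(t-s^2,t)$, with a constant $f_0\ge0$. Then*
$$w\le C\Big(s^{-N-2}\int_Dw+s^2f_0\Big)\quad\text{in }B_{s/2}(x)\times(t-s^2/4,t).$$

*(iii) Let $z\in W(0,T)$, $z(0)=0$ and $|Lz|\le3$. Then $|z|\le3t$. If $\Omega$ has exterior balls of radius $s$, $X=(x,t)\in\Omega\times(0,T]$, and $|z|\le Y$ in $Q_s(X)$, then*
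$$|\nabla z(X)|+\frac{|z(X)|}{\operatorname{dist}(x,\Gamma)}\le C\Big(\frac Ys+s\Big).$$

*Proof* Statement (i) is Kato's inequality. Test the equation with $\psi\operatorname{sgn}(w)\min\{1,w_m/\varepsilon\}$, omit the nonnegative gradient term, and let $\varepsilon\searrow0$. Statement (ii) is the local maximum estimate [13, Chapter VI].

The first claim of (iii) follows from the maximum principle. For the second, scale to $s=1$ and note that $|Lz|\le3$ persists across $t=0$. Let $(x',t')\in Q_{1/4}(X)$ with $x'\in\Omega$, $t'\le T$ and $\operatorname{dist}(x',\Gamma)<1/8$. Take an exterior ball $B_{1/8}(q)$ at a boundary point nearest to $x'$. Choose a smooth increasing function $b$ on $[1/8,1/4]$ with $b(1/8)=0$ and $-\Delta b(|\cdot-q|)\ge1$.

On $(\Omega\cap B_{1/4}(q))\times(t'-1/4,t')$, compare $\pm z$ with the barrier
$$C(Y+1)\,b(|\cdot-q|)+4Y(t'-\cdot).$$
This gives $|z(x',t')|\le C(Y+1)\operatorname{dist}(x',\Gamma)$, a bound that is trivial at larger distances. The interior gradient estimate on the backward cylinder of radius $\min\{\operatorname{dist}(x,\Gamma),1/4\}$ completes the proof. $\square$

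## 3 First-Order Optimality Conditions and Their Residual

A control $u\in\mathcal U_{\rm ad}$ is *stationary* if $J_\nu'(u)(w-u)\ge0$ for all $w\in\mathcal U_{\rm ad}$. Every weak or strong local solution is stationary. Set $h_\nu(p,s)=ps+\frac\nu2s^2$ and

$$g_u=h_\nu(\varphi_u,u)-\min_{|s|\le M}h_\nu(\varphi_u,s)\ge0,\qquad\mathcal G_\nu(u)=\int_Qg_u\,dxdt. \tag{3.1}$$

Since $h_\nu$ is convex in $s$, the control $u$ is stationary if and only if $\mathcal G_\nu(u)=0$. The choice $s=-M\operatorname{sgn}\varphi_u$ shows that

$$g_u\ge M|\varphi_u|+u\varphi_u-\frac\nu2M^2. \tag{3.2}$$

**Lemma 2** *Let $u,w\in\mathcal U_{\rm ad}$, $e=y_w-y_u$ and $\mathcal R=R(y_w)-R(y_u)-R'(y_u)e$. Then*

$$J_\nu(w)-J_\nu(u)=\int_Q\big(h_\nu(\varphi_u,w)-h_\nu(\varphi_u,u)\big)+\frac12\|e\|^2+\frac\gamma2\|e(T)\|^2-\int_Q\varphi_u\mathcal R. \tag{3.3}$$

*Proof* Expand the two tracking terms. By (2.1), their part linear in $e$ equals $\int_Q\varphi_u(Le+R'(y_u)e)$. The state equations give $Le+R'(y_u)e=w-u-\mathcal R$. $\square$

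## 4 Global Optimality and Second Order Conditions

Our main result is the following.

**Theorem 1** *There are constants $C_*=C_*(N,R,r_0)$ and $K=K(N,k)\ge1$ such that (A1)–(A4) and (1.4) imply the following statements.*

*(i) Problem $(P_\nu)$ has exactly one stationary control $\bar u$. It is the global solution, and its state satisfies $|\bar y|\le KA$.*

*(ii) The inequalities (1.5) hold for every $u\in\mathcal U_{\rm ad}$.*

*(iii) For every $v\in L^2(Q)$,*
$$J_\nu''(\bar u)v^2\ge\frac12\|\eta_v\|^2+\gamma\|\eta_v(T)\|^2+\nu\|v\|^2. \tag{4.1}$$

For $\nu=0$, (4.1) implies the conditions (4.12) and (4.34) of [8] for every value of the cone parameter.

The difficulty lies in the last term of (3.3), because neither $y_u$ nor $\varphi_u$ is small for a general admissible $u$. We first study a normalized system. In Sections 4.1–4.3, $C$ denotes constants that depend only on $N$ and $k$.

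### 4.1 The normalized system

Let $\delta,S>0$. We call $z,\varphi\in W(0,T)\cap L^\infty(Q)$ a *$\delta$-pair of height $S$* if $\Omega$ has exterior balls of radius $\sqrt{2S}$ and

$$Lz+F=u,\quad z(0)=0,\qquad L^*\varphi+c\varphi=z-z_Q,\quad\varphi(T)=\gamma z(T). \tag{4.2}$$

Here $\gamma\ge0$ vanishes unless $k=3$. With $\xi=z/S$, the functions $u,F,c,z_Q$ are required to satisfy

$$|u|\le1,\quad|z_Q|\le\delta,\quad|\xi|\le1+\delta,\quad|F-\xi^k|\le\delta,\quad|Sc-k\xi^{k-1}|\le\delta. \tag{4.3}$$

This definition places no restriction on $T$ or on the size of $\Omega$. We always assume $\delta\le\delta_0$, where $\delta_0=\delta_0(k)<1$ is so small that (4.3) implies

$$|z|\le2S,\qquad|F|\le2,\qquad|Lz|\le3,\qquad S|c|\le2k. \tag{4.4}$$

The next lemma supplies weights for the energy identity and for Kato's inequality.

**Lemma 3** *Let $\gamma=0$ or $k=3$. There are bounded Lipschitz functions $\theta\ge1$ and $\chi\ge0$ on $[0,\infty)$, with absolute bounds, such that $\chi'\ge0$, $\gamma\chi(0)=0$, and*

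$$P:=\theta-\big|(k-1)\theta\xi^k-\theta'\xi\big|+k\chi\xi^{k-1}-\chi'\ge\frac1{20} \tag{4.5}$$

*almost everywhere, for all $\xi\in[-1,1]$.*

*Proof* Put $s=|\xi|$. If $\gamma=0$, take $\theta=\chi=1$. Then $P=1-(k-1)s^k+ks^{k-1}\ge1$.

For $k=3$, set
$$\theta(\tau)=e^{3\tau/2},\qquad\chi(\tau)=\frac\tau{10}\,\theta(\tau)\qquad\text{for }0\le\tau\le\frac72,$$
and continue both functions as constants. For $\tau>7/2$ we have $P/\theta=1-2s^3+\frac{21}{20}s^2\ge\frac1{20}$. For $\tau<7/2$ and $q=\tau/10$,
$$\frac P\theta=\frac9{10}-\frac32q+3qs^2-\Big|2s^3-\frac32s\Big|.$$
This expression is affine in $q$, so it suffices to check $q=0$ and $q=7/20$.

Since $|4s^3-3s|\le1$ on $[0,1]$, the value at $q=0$ is at least $2/5$. The same bound settles the case $q=7/20$, $s^2\ge3/4$. For $q=7/20$ and $s^2<3/4$, the tangent inequality $2s^3\ge\frac23s-\frac4{27}$ gives
$$\frac P\theta\ge\frac38-\frac4{27}+\frac{21}{20}s^2-\frac56s\ge\frac38-\frac4{27}-\frac{125}{756}>\frac1{20}.\qquad\square$$

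Where $\varphi$ is very small, the residual gives no information on $u$. The following lemma shows that $z$ is small there in the mean.

**Lemma 4** *For every $\eta\in(0,1)$ there is $\delta_1=\delta_1(\eta,N,k)\in(0,\delta_0]$ with the following property. If a $\delta_1$-pair satisfies $|z|\le1$ in $Q_3(X)$ and $\int_{Q_3(X)}|\varphi|\le1$, then*
$$\int_{Q_2(X)\cap\{|\varphi|\le\delta_1\}}|z|\le\eta.$$

*Proof* Put $\sigma=\eta/(3|Q_2|)$. The points with $|z|\le\sigma$ contribute at most $\eta/3$. By (4.4), we may therefore assume $2S>\sigma$. Then $|c|\le4k/\sigma$, and $\Omega$ has exterior balls of radius $\sqrt\sigma$.

Lemma 1(iii) yields $\rho=\rho(\eta,N)\in(0,1)$ such that $\operatorname{dist}(x,\Gamma)\ge\rho$ and $t\ge\rho^2$ at all points of $Q_2(X)$ with $|z|>\sigma$. After decreasing $\rho$, the layer $T-\rho^2<t<T$ also contributes at most $\eta/3$. The remaining points are covered by cylinders $Q_{\rho/2}(X_i)$ with $Q_\rho(X_i)\subset Q\cap Q_3(X)$. Their number is bounded in terms of $\rho$ and $N$.

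It thus suffices to prove the following assertion. Suppose that $z_n$, $Lz_n$ and $c_n$ are bounded in $L^\infty(Q_\rho(0))$, that $\varphi_n$ is bounded in $L^1(Q_\rho(0))$, and that
$$|L^*\varphi_n+c_n\varphi_n-z_n|\le\varepsilon_n\to0.$$
Then the integral of $|z_n|$ over $Q_{\rho/2}(0)\cap\{|\varphi_n|\le\varepsilon_n\}$ tends to zero.

By Lemma 1(i), (ii) and interior $L^p$ estimates, $z_n$ and $\varphi_n$ are bounded in $W^{2,1}_{p,\rm loc}$ for every $p<\infty$. Along a subsequence of any given subsequence, they converge locally uniformly to $z$ and $\varphi$, and $c_n\overset*\rightharpoonup c$. The limits satisfy $L^*\varphi+c\varphi=z$. Almost everywhere on $\{\varphi=0\}$ we have $\partial_t\varphi=0$ and $D_x^2\varphi=0$, hence $z=0$. The upper limit of the integrals is therefore at most $\int_{\{\varphi=0\}}|z|=0$. $\square$

### 4.2 A local lower bound for the residual

With a $\delta$-pair we associate the measure
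$$\mu(B)=\int_B(z^2+|\varphi|)\,dxdt+\gamma\int_{\{x:(x,T)\in B\}}z(x,T)^2\,dx.$$

**Lemma 5** *There are $\kappa\in(0,1)$ and $\delta\in(0,\delta_0]$, depending only on $N$ and $k$, with $\delta|Q_4|\le1$ and the following property. If a $\delta$-pair of any height satisfies*

$$\mu(Q_1(X))\ge\kappa,\qquad\mu(Q_4(X))\le4^{N+6}\kappa, \tag{4.6}$$

*then*
$$I:=\int_{Q_4(X)}(|\varphi|+u\varphi)\ge\delta.$$

*Proof* We omit the center $X$. The numbers $\kappa$ and $\delta$ are fixed at the end, and the constants $C$ do not depend on them.

*Step 1: Pointwise bounds.* The function $|z|$ satisfies $L|z|\le3$ in $\mathbb R^N\times(-\infty,T)$. Lemma 1(ii), the Cauchy–Schwarz inequality and (4.6) give
$$|z|\le C\big(s^{-(N+2)/2}\kappa^{1/2}+s^2\big)\quad\text{in }Q_3,\qquad0<s\le1.$$
With $s=\kappa^{1/(N+6)}$ we obtain $|z|\le\omega:=C\kappa^{2/(N+6)}$ in $Q_3$. We assume $\kappa$ so small that $\omega\le1$ and $4^{N+6}\kappa\le1$. Lemma 1(iii), with $Y=\min\{\omega,2S\}$ and $s=\sqrt Y$, yields

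$$|z|+|\nabla z|\le C\sqrt\omega\quad\text{in }Q_2. \tag{4.7}$$

If $S<2\omega$, we take $\theta$ and $\chi$ from Lemma 3. If $S\ge2\omega$, we take $\theta=1$ and $\chi=0$. In the latter case $|\xi|\le1/2$ in $Q_3$, and hence $P\ge3/4$ there. The functions $\theta,\chi,\theta',\chi'$ are evaluated at $\tau=(T-t)/S$. In both cases,

$$P\ge\frac1{20}-C\delta\quad\text{in }Q_3\cap Q,\qquad0\le S\chi\le C\omega. \tag{4.8}$$

Fix $\zeta\in C_c^\infty(Q_2)$ with $0\le\zeta\le1$ and $\zeta=1$ in $Q_1$.

*Step 2: The energy identity.* We test the adjoint equation with $\theta\zeta z$, which vanishes at $t=0$ and satisfies
$$(L+c)(\theta\zeta z)=\theta\zeta u+\zeta\big(\theta(cz-F)-\theta'\xi\big)+\theta(zL\zeta-2\nabla\zeta\cdot\nabla z).$$
After adding $\int_Q\theta\zeta|\varphi|$ to both sides, we find
$$\begin{aligned}\int\theta\zeta\,d\mu={}&\int_Q\theta\zeta(|\varphi|+u\varphi+zz_Q)+\int_Q\zeta\varphi\big(\theta(cz-F)-\theta'\xi\big)\\&+\int_Q\theta\varphi(zL\zeta-2\nabla\zeta\cdot\nabla z).\end{aligned}$$
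By (4.3), $|cz-F-(k-1)\xi^k|\le3\delta$. Together with (4.6) and (4.7), this gives

$$\int\theta\zeta\,d\mu-\int_Q\zeta|\varphi|\,\big|(k-1)\theta\xi^k-\theta'\xi\big|\le C(I+\delta+\sqrt\omega\,\kappa). \tag{4.9}$$

*Step 3: Kato's inequality.* Apply Lemma 1(i), backward in time, to $\varphi$ with $m=0$ and $\psi=S\chi\zeta$. The term at $t=T$ vanishes because $\gamma\chi(0)=0$, and the term at $t=0$ is nonnegative. Thus
$$\int_Q|\varphi|(L\psi+c\psi)\le\int_Q\psi(z-z_Q)\operatorname{sgn}\varphi .$$
Since $L\psi+c\psi=\zeta(Sc\chi-\chi')+S\chi L\zeta$, it follows that

$$\int_Q\zeta|\varphi|(k\chi\xi^{k-1}-\chi')\le\int_Q\psi z\operatorname{sgn}\varphi+C(\delta+\omega\kappa). \tag{4.10}$$

In the sum of (4.9) and (4.10), the coefficient of $\zeta|\varphi|$ is $P$. The other parts of $\mu$ carry the weight $\theta\zeta\ge\zeta$. By (4.6) and (4.8),

$$\frac\kappa{20}\le\int_Q\psi z\operatorname{sgn}\varphi+C(I+\delta+\sqrt\omega\,\kappa). \tag{4.11}$$

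*Step 4: The remaining integral.* We write $\operatorname{sgn}\varphi=-u+(u+\operatorname{sgn}\varphi)$. Testing the equation for $z$ with $\psi z$ gives
$$\int_Q\psi zu=\frac12\int_\Omega(\psi z^2)(T)+\int_Q\psi(|\nabla z|^2+Fz)-\frac12\int_Qz^2(\partial_t\psi+\Delta\psi).$$
Here $Fz\ge-\delta|z|$ because $k$ is odd, and $\partial_t\psi+\Delta\psi\le C\omega$ because $\chi'\ge0$. Hence
$$-\int_Q\psi zu\le C(\delta+\omega\kappa).$$

Let $\delta_1$ be the number of Lemma 4 for $\eta=\kappa$, and assume $\delta\le\delta_1$. Since $|u|\le1$, we have $|\varphi|\,|u+\operatorname{sgn}\varphi|=|\varphi|+u\varphi$. We use this identity on $\{|\varphi|>\delta_1\}$ and Lemma 4 on the complement. The result is
$$\int_Q\psi z(u+\operatorname{sgn}\varphi)\le C\omega\Big(\frac I{\delta_1}+\kappa\Big).$$

Inserting both bounds in (4.11), we arrive at
$$\frac\kappa{20}\le C_1\Big(\sqrt\omega\,\kappa+\delta+\frac I{\delta_1}\Big),\qquad C_1=C_1(N,k).$$
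First fix $\kappa$ such that $C_1\sqrt\omega\le1/40$. This determines $\delta_1$. Then fix $\delta\le\min\{\delta_1,|Q_4|^{-1}\}$ with $C_1\delta(1+1/\delta_1)<\kappa/40$. The last inequality now forces $I\ge\delta$. $\square$

### 4.3 The exceptional set of a control

We return to $(P_\nu)$, with $\kappa$ and $\delta$ as in Lemma 5.

**Proposition 1** *There are $C_0=C_0(N,R,r_0)$ and $K_1=K_1(N,k)$ such that the following holds under (A1)–(A4) and (1.4) with $C_*\ge C_0$. Every $u\in\mathcal U_{\rm ad}$ has a Borel set $E\subset Q$, empty if $u$ is stationary, such that*

$$M\int_E|\varphi_u|\le K_1\mathcal G_\nu(u) \tag{4.12}$$

*and*

$$|y_u|\le K_1A,\qquad|\varphi_u|\max_{|s|\le K_1A}|R''(s)|\le\frac12\qquad\text{in }Q\setminus E. \tag{4.13}$$

*Furthermore, the remainder of Lemma 2 satisfies $|\mathcal R|\le(4+8k)M$ for all $u,w\in\mathcal U_{\rm ad}$.*

*Proof* *Step 1: Scaling.* Let $e^{t\Delta}$ be the Dirichlet heat semigroup. Put $y^*=e^{t\Delta}y_0$ if $\gamma=0$, and
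$$y^*=y_T+(1-t/T)e^{t\Delta}(y_0-y_T)\quad\text{if }\gamma>0.$$
Then $|y^*|\le3A$ and $|Ly^*|\le3A$. The functions
$$z=y_u-y^*,\quad\varphi=\varphi_u,\quad F=R(y_u)+Ly^*,\quad c=R'(y_u),\quad z_Q=y_Q-y^*$$
solve (4.2), and $|z_Q|\le4A$.

Let $S=(M/a_k)^{1/k}$. By (1.4), $1/S\le A/S\le(a_k/C_0)^{1/k}$, which is small for large $C_0$. The coefficients of the polynomial $s\mapsto R(Ss)/M-s^k$ are $O(1/S)$. Consequently, $\pm R(\pm(S+C_R))\ge M$ with a constant $C_R$ depending only on $R$. The comparison principle, valid since $R'\ge-\lambda$, gives $|y_u|\le S+C_R$. For large $C_0$ and $\xi=z/S$ we therefore have

$$|\xi|\le1+\delta,\qquad\Big|\frac FM-\xi^k\Big|\le\delta,\qquad\Big|\frac{Sc}M-k\xi^{k-1}\Big|\le\delta. \tag{4.14}$$

As in (4.4), $|z|\le2S$, $|F|\le2M$ and $S|c|\le2kM$. These bounds prove the claim on $\mathcal R$.

Define $r_*$ by $r_*^2=4A/(\delta M)$. Enlarging $C_0$, we ensure that

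$$r_*^2\le\frac{2S}M\le r_0^2,\qquad\lambda r_*^2\le1. \tag{4.15}$$

For $r\ge r_*$, pass to the variables $(x/r,t/r^2)$ and replace
$$z,\ z_Q,\ S\ \text{ by }\ \frac z{Mr^2},\ \frac{z_Q}{Mr^2},\ \frac S{Mr^2},\qquad\varphi,\ u,\ F,\ c,\ \gamma\ \text{ by }\ \frac\varphi{Mr^4},\ \frac uM,\ \frac FM,\ r^2c,\ \frac\gamma{r^2}.$$
By (4.14) and (4.15), the result is a $\delta$-pair. Its measure is the image of $M^{-2}r^{-N-6}\mu_u$, where
$$\mu_u(B)=\int_B(z^2+M|\varphi|)\,dxdt+\gamma\int_{\{x:(x,T)\in B\}}z(x,T)^2\,dx.$$

*Step 2: Stopping radii.* Let
$$E=\{X\in Q:\mu_u(Q_{r_*}(X))\ge\kappa M^2r_*^{N+6}\}.$$
The measure $\mu_u$ is finite. Hence each $X\in E$ has a largest radius $r=r(X)\ge r_*$ with $\mu_u(Q_r(X))\ge\kappa M^2r^{N+6}$, and these radii are bounded. By maximality, the pair scaled with $r(X)$ satisfies (4.6). Lemma 5 gives
$$\int_{Q_{4r}(X)}(M|\varphi|+u\varphi)\ge\delta M^2r^{N+6}.$$
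We have $\nu M^2\le A^2\le\delta^2M^2r^4$ and $\delta|Q_4|\le1$. Thus (3.2) implies

$$\int_{Q_{4r}(X)}g_u\ge\frac\delta2M^2r^{N+6}. \tag{4.16}$$

In particular, $E$ is empty if $\mathcal G_\nu(u)=0$.

Vitali's covering lemma provides disjoint cylinders $Q_{4r_i}(X_i)$, with $r_i=r(X_i)$, such that the $Q_{20r_i}(X_i)$ cover $E$. Maximality and (4.16) yield
$$M\int_E|\varphi|\le\sum_i\mu_u(Q_{20r_i}(X_i))\le C\sum_iM^2r_i^{N+6}\le C\,\mathcal G_\nu(u).$$
This is (4.12).

*Step 3: Points outside $E$.* Let $X\in Q\setminus E$, and scale with $r=r_*$. We write $\tilde z,\tilde\varphi,\tilde\gamma,\tilde T$ for the scaled quantities and center all cylinders and balls at the scaled point $(x,t)$. The scaled measure of $Q_1$ is less than $1$. By (4.15), the scaled potential is at least $-1$, and the scaled domain has exterior balls of radius $1$. Lemma 1 gives $|\tilde z|\le C$ in $Q_{7/8}$ and $|\nabla\tilde z|\le C$ in $Q_{3/4}$. In particular,
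$$|y_u(X)|\le CMr_*^2+3A\le CA.$$
This estimate and Step 2 determine $K_1$.

Set $m=\sup_{B_{1/2}}|\tilde\varphi(\tilde T)|$ if $\tilde T-t\le1/4$, and $m=0$ otherwise. In the first case, $\tilde z(\tilde T)$ is Lipschitz in $B_{3/4}$ and $\tilde\gamma\int_{B_1}\tilde z(\tilde T)^2\le1$. Averaging over balls of radius $\rho=\frac14(1+\tilde\gamma)^{-1/(N+2)}$ shows that
$$m\le C\big(\tilde\gamma\rho+\tilde\gamma^{1/2}\rho^{-N/2}\big)\le C(1+\tilde\gamma)^{\frac{N+1}{N+2}}.$$

By Lemma 1(i), the function $w=(|\tilde\varphi|-m)_+$, extended by zero beyond $\tilde T$, satisfies $L^*w\le w+m+C$ in $B_{1/2}\times(t,t+1/4)$. Lemma 1(ii) gives $|\tilde\varphi(x,t)|\le C(1+m)$. Since $\tilde\gamma\le\gamma M/A$, this means
$$|\varphi_u(X)|\le C\frac{A^2}M\Big(1+\frac{\gamma M}A\Big)^{\frac{N+1}{N+2}}.$$

We may assume $C_0\ge1$. Recalling that $k=3$ if $\gamma>0$, we then have $1+\gamma M/A\le MA^{-k}(1+\gamma A^2)$. It follows from (1.4) that
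$$A^{k-2}|\varphi_u(X)|\le C\,C_0^{-1/(N+2)}.$$
On $[-K_1A,K_1A]$, the function $|R''|$ is bounded by $A^{k-2}$ times a constant depending on $R$ and $N$. A last enlargement of $C_0$ proves (4.13). $\square$

*Proof of Theorem 1.* Assume first only that $C_*\ge C_0$. Let $\bar u$ be a global solution. It is stationary, so (4.13) holds for $\bar u$ in all of $Q$. This gives $|\bar y|\le K_1A$ and, by (2.2), the inequality (4.1).

Let $u\in\mathcal U_{\rm ad}$ be arbitrary, with exceptional set $E$, and apply (3.3) with $w=\bar u$. The first integral there is at least $-\mathcal G_\nu(u)$. In $Q\setminus E$, both states lie in $[-K_1A,K_1A]$, so Taylor's formula and (4.13) give $|\varphi_u\mathcal R|\le e^2/4$. On $E$ we use $|\mathcal R|\le(4+8k)M$ and (4.12). With $K=1+(4+8k)K_1$, we obtain

$$J_\nu(u)-J_\nu(\bar u)+\frac14\|y_u-\bar y\|^2+\frac\gamma2\|y_u(T)-\bar y(T)\|^2\le K\mathcal G_\nu(u). \tag{4.17}$$

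This contains the second inequality of (1.5). If $u$ is stationary, it also gives $y_u=\bar y$, and hence $u=\bar u$.

It remains to prove the first inequality of (1.5). Replace $(y_Q,\gamma,\nu)$ by $(2y_Q-\bar y,2\gamma,2\nu)$. Up to an additive constant, the new objective functional is
$$\hat J(u)=2J_\nu(u)-\frac12\|y_u-\bar y\|^2,$$
so $\bar u$ is stationary for $\hat J$. Choose
$$C_*=2^{N+1}(K_1+2)^{k+2N+2}\,C_0.$$
Then the new problem satisfies (A1)–(A4) and (1.4), with $(K_1+2)A$ in place of $A$ and $C_0$ in place of $C_*$. By the part already proved, $\bar u$ minimizes $\hat J$ on $\mathcal U_{\rm ad}$. This is the desired inequality. $\square$

### 4.4 Nonconvexity and sharpness

The next result shows that Theorem 1 is not a consequence of convexity, and that the exponent $k$ in (1.4) cannot be lowered.

**Proposition 2** *Let $\gamma=\nu=0$.*

*(i) For fixed data satisfying (A1)–(A3), the functional $J_0$ is not convex on $\mathcal U_{\rm ad}$ when $M$ is sufficiently large.*

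*(ii) Let $R(y)=y^k$ and $y_0=0$. There is $C_2>0$ such that, for every $M\ge1$, one can find a ball $\Omega$, a horizon $T$ and a target with $|y_Q|\le C_2M^{1/k}$ for which $(P_0)$ has a stationary control that is not a local solution.*

*Proof* (i) Let $u=\sigma M$ with $\sigma\in[0,1]$, and let $w=y_u/S$ with $S=(M/a_k)^{1/k}$. As $M\to\infty$, the function $w$ stays bounded and
$$\frac SMLw+w^k=\sigma+O(1/S).$$
Testing with $\zeta(w-\sigma^{1/k})$, where $0\le\zeta\in C_c^\infty(Q)$, gives
$$0\le\int_Q\zeta(w^k-\sigma)(w-\sigma^{1/k})\le C_\zeta\Big(\frac SM+\frac1S\Big)\to0.$$
Hence $w\to\sigma^{1/k}$ in $L^2(Q)$, and $S^{-2}J_0(\sigma M)\to\frac12|Q|\sigma^{2/k}$. The limit strictly violates convexity at $\sigma=0,\frac12,1$.

(ii) First let $M=1$, $\Omega=B_1(0)$ and $T=2$. Put $u=-1$ for $t<1$ and $u=1$ for $t>1$. By the strong maximum principle, $y_u(1)<0$ in $\Omega$. Choose a nonzero $\psi\ge0$ in $C_c^\infty(\Omega\times(1,2))$ with $y_u<0$ on its support. For $\Lambda>0$, set
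$$y_Q=y_u+\Lambda\big(L^*\psi+R'(y_u)\psi\big).$$
Then $\varphi_u=-\Lambda\psi$, so $u$ is stationary.

The characteristic function $v$ of $\{t<1\}$ is a feasible direction with $J_0'(u)v=0$ and $\eta_v>0$ in $Q$. Since $R''(y_u)<0$ on the support of $\psi$,
$$J_0''(u)v^2=\int_Q\big(1+\Lambda\psi R''(y_u)\big)\eta_v^2<0$$
for large $\Lambda$. Thus $u$ is not a local solution.

For general $M$, apply the scaling $y\mapsto M^{1/k}y(\beta x,\beta^2t)$, with $\beta^2=M^{1-1/k}$, to the states and the target. It multiplies the size of the controls by $M$ and the objective functional by a positive constant. $\square$

## 5 Applications to Stability and to Descent Methods

In this section we assume (A1)–(A4) and (1.4), with the constant $C_*$ of Theorem 1.

### 5.1 Perturbation of the targets and of the Tikhonov parameter

The following estimate is a global counterpart of the stability results in [8, Section 5]. It needs no second order assumption and no selection of a branch of local solutions.

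**Theorem 2** *Let $(y_Q,y_T,\nu)$ and $(y_Q',y_T',\nu')$ satisfy the assumptions with the same remaining data. Let $\bar u,\bar u'$ be the stationary controls and $e=\bar y'-\bar y$ the difference of their states. Then*
$$\begin{aligned}&\|e\|^2+2\gamma\|e(T)\|^2+(\nu+\nu')\|\bar u'-\bar u\|^2\\&\qquad\le4\|y_Q'-y_Q\|^2+2\gamma\|y_T'-y_T\|^2+8M^2|Q|\big(\sqrt{\nu'}-\sqrt\nu\big)^2.\end{aligned}$$

*Proof* Put $v=\bar u'-\bar u$. Both exceptional sets are empty. Stationarity, (3.3) and (4.13) therefore give
$$J_\nu(\bar u')-J_\nu(\bar u)\ge\frac14\|e\|^2+\frac\gamma2\|e(T)\|^2+\frac\nu2\|v\|^2.$$
We add the corresponding inequality for the second problem and obtain
$$\begin{aligned}&\frac12\|e\|^2+\gamma\|e(T)\|^2+\frac{\nu+\nu'}2\|v\|^2\\&\qquad\le\int_Q(y_Q'-y_Q)e+\gamma\int_\Omega(y_T'-y_T)e(T)+\frac{\nu-\nu'}2\int_Q(\bar u+\bar u')v.\end{aligned}$$
The claim follows from Young's inequality, the bound $|\bar u+\bar u'|\le2M$, and $(\nu-\nu')^2\le2(\nu+\nu')(\sqrt\nu-\sqrt{\nu'})^2$. $\square$

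In particular, the stationary controls form a single continuous curve in $L^2(Q)$ for $0\le\nu\le(A/M)^2$. Continuity at $\nu>0$ follows from Theorem 2. At $\nu=0$ it follows from uniqueness and [8, Theorem 12], by which weakly convergent global solutions of $(P_\nu)$ converge strongly to a global solution of $(P_0)$.

### 5.2 The projected gradient method

By (2.2), there is $D>0$ such that $J_0''(u)v^2\le D\|v\|^2$ for all $u\in\mathcal U_{\rm ad}$ and $v\in L^2(Q)$. Consider the iteration

$$u_{n+1}=\operatorname{Proj}_{[-M,M]}\Big(u_n-\frac{\varphi_{u_n}+\nu u_n}{D+\nu}\Big). \tag{5.1}$$

Because of (1.5), the usual convergence proof for convex problems applies.

**Theorem 3** *There is a constant $B$, depending on $D$ and the data but not on $\nu\in[0,(A/M)^2]$ or on $u_0\in\mathcal U_{\rm ad}$, such that*
$$\frac14\|y_{u_n}-\bar y\|^2\le J_\nu(u_n)-J_\nu(\bar u)\le\frac{4K^2B}n\qquad\forall n\ge1.$$

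*Proof* Choose $B\ge2DM^2|Q|$ so large that $J_\nu\le B$ on $\mathcal U_{\rm ad}$ for all $\nu\le(A/M)^2$. The control $u_{n+1}$ minimizes
$$w\mapsto\int_Q\big(h_\nu(\varphi_{u_n},w)-h_\nu(\varphi_{u_n},u_n)\big)+\frac D2\|w-u_n\|^2$$
over $\mathcal U_{\rm ad}$. This functional is an upper bound for $J_\nu(w)-J_\nu(u_n)$.

Let $\hat u$ realize the pointwise minimum in (3.1) for $u_n$, and insert $w=u_n+s(\hat u-u_n)$ with $s\in[0,1]$. For $d_n=J_\nu(u_n)-J_\nu(\bar u)$, the convexity of $h_\nu$ in its second argument and (1.5) give
$$d_{n+1}\le d_n-s\,\mathcal G_\nu(u_n)+Bs^2\le d_n-\frac sKd_n+Bs^2.$$
The choice $s=d_n/(2KB)$ yields $d_{n+1}\le d_n-d_n^2/(4K^2B)$. As long as $d_{n+1}>0$, we conclude that $1/d_{n+1}\ge1/d_n+1/(4K^2B)$. Summation and (1.5) complete the proof. $\square$

Under (1.4), the states generated by (5.1) thus converge to the globally optimal state from every starting control, at a rate that does not deteriorate as $\nu\searrow0$. The constants $D$ and $B$ may grow with $T$. The constant in the a posteriori error bound (4.17) does not.
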